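\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\kl}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof of Exponential Concentration for the Von Mises Estimator of KL Divergence, with Applications to Closeness Testing and Causal Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the concentration inequality of Jamshidi, Akbari and Kiyavash for the Von Mises estimator of Kullback--Leibler (KL) divergence.
The original proof needs the sharp sup-norm concentration of kernel density estimators, which rests on Talagrand's inequality and chaining.
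We instead clip the density estimates inside the analysis and apply Azuma's inequality once to the whole estimator.
A short symmetrization shows that the clipping is rarely active.
The resulting bound is stronger: it is sub-Gaussian up to an exponentially small term, and it has no logarithmic restriction on the accuracy.
We make explicit a condition on boundary bias that the original proof also uses, and show that it cannot be dropped.
The sample complexity guarantees for closeness testing and for causal discovery under hidden confounding follow.
\end{abstract}

\section{Introduction}

Suppose two continuous variables $A$ and $B$ are dependent. How much data does it take to tell whether $A$ causes $B$, $B$ causes $A$, or a hidden variable drives both?
Interventions turn this into a question about closeness of distributions, since setting the value of $A$ can change the law of $B$ only in the first case.

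\citet{jak25} gave sample complexity bounds for this task when the densities are smooth.
All of their guarantees come from one theorem, an exponential concentration inequality for a Von Mises estimator of KL divergence.
They prove it by expanding the divergence with influence functions and bounding the tails of the two linear terms and the two remainder terms separately.
The remainders are the expensive part.
They are controlled by a sup-norm inequality for kernel density estimators (KDEs) at the optimal scale.
That inequality comes, through \citet{rw10}, from \citet{gg02}, who combine a chaining bound with the concentration inequality of \citet{tal96}.

Our starting point is that the remainder needs no tail bound of its own.
Once the KDEs are clipped to a fixed positive interval, revealing one of $n$ observations moves the conditional mean of the entire estimator by $O(1/n)$.
The estimator is therefore sub-Gaussian, and only the \emph{expectation} of the remainder is needed. This is a variance computation.
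To remove the clipping, it is enough to know the densities up to a \emph{constant} error, and at that accuracy a union bound over a single net suffices.

\paragraph{Contributions}
\begin{itemize}
\item[(i)] We prove the concentration theorem of \citet{jak25} for the same unclipped estimator, with signed or discontinuous kernels, different smoothness parameters and arbitrarily unequal sample sizes. Azuma's inequality is the only concentration result we quote. The proof uses no influence functions, chaining or Talagrand inequality.
\item[(ii)] The same argument gives a sharper tail, and with it a better dependence on the error probability in closeness testing.
\item[(iii)] We isolate what must be assumed about the boundary of the support. Our condition is weaker than the bias bound behind the original proof, and without it the inequality can fail.
\end{itemize}

\paragraph{Outline of the paper}
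Section~\ref{sec:background} collects what we need about KDEs.
Section~\ref{sec:main} states the theorem and its consequence for closeness testing, and Section~\ref{sec:causal} recovers the causal guarantees.
The proof of the theorem consists of Eq.~\eqref{eq:gap} and Appendix~\ref{apx:proofs}.
Appendix~\ref{apx:boundary} discusses the boundary and is not used in that proof.

\subsection{Related Work}

The closest work is \citet{jak25}, whose argument follows that of \citet{jgk23} for entropy. We know of no other proof of their theorem.
The ingredients of ours have the following precedents.

\paragraph{KL divergence and Von Mises estimators}
\citet{kan15} analyzed Von Mises estimators of divergences in mean square, allowing truncated KDEs and bounding the remainder by the integrated squared error. Our bound on the mean follows the same plan.
In place of their expansion we use the exact gap in the variational formula of \citet{nwj10}.
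\citet{liu12} and \citet{sp14} combined clipping with bounded differences to prove concentration for \emph{plug-in} estimators.
We borrow their observation that one sample moves a KDE by $O(1/n)$ in $L^1$, and apply it to the conditional mean of the Von Mises estimator.
More recently, \citet{hm26} studied the risk and limit law of a debiased split-sample estimator based on a truncated density ratio.

\paragraph{Uniform deviation bounds}
Symmetrization with a second sample goes back to \citet{vc71}; see \citet{pol84} for its use on KDEs.
\citet{por26} recently proved relative deviation bounds for VC-subgraph classes, and for KDEs, from Jensen's inequality and a finite union bound.
Our Proposition~\ref{prp:crude} is a weak form of known results, and its proof is a variant of Portier's argument.
We replace the normalization there by a linear penalty, in the spirit of the offset processes of \citet{lrs15}. This makes the convexity immediate and lets us work directly with covering numbers.

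\paragraph{Sample complexity in causal discovery}
\citet{ach23} treated the discrete version of the problem.
The procedure in Section~\ref{sec:causal} is that of \citet{jak25}, which uses the multiscale sampling of \citet{lev85}; see also \citet{gol14}.

\section{Background}\label{sec:background}

Let $\cX\subset\dR^d$ be compact. Integrals and norms of densities and their estimates are taken over $\cX$.
Suprema over $x\in\cX$ are essential suprema, so they are measurable.
The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\cX$ and on the constants in the assumptions and bandwidths.

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel $K:\dR^d\to\dR$ satisfies:
\begin{itemize}
\item[(a)] $|K|\le\kappa$ for some $\kappa\ge1$.
\item[(b)] $K$ has order $\beta$: $\int K=1$, $\int(1+\|u\|^\beta)|K(u)|\,du<\infty$, and its moments of degree in $[1,\beta)$ vanish.
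\item[(c)] There are $A_0,\nu>0$ such that, for every probability measure $Q$ and $0<r<1$, the class $\{K((\cdot-x)/h):x\in\dR^d,\,h>0\}$ is covered by $(A_0/r)^\nu$ balls of radius $\kappa r$ in $L^2(Q)$.
\end{itemize}
\end{assumption}

Let $X_1,\dots,X_n$ be i.i.d.\ with density $p$ on $\cX$, where $n$ is even. The KDE built from the first half of the sample, and its mean, are
\[
\hat p(x)=\frac1N\sum_{i\le n/2}f_x(X_i),\qquad \bar p(x)=\E\hat p(x),
\qquad\text{where}\quad f_x(y)=K\Big(\frac{y-x}{h}\Big),\quad N=\frac{nh^d}{2}.
\]
We use three properties of the functions $f_x$.
\begin{itemize}
\item[(K1)] $|f_x(y)|\le\kappa$.
\item[(K2)] $\int|f_x(y)|\,dx\le Ch^d$ and $\int|f_x(y)|\,dy\le Ch^d$.
\item[(K3)] For any points $y_1,\dots,y_n$, the set of vectors $(f_x(y_i))_{i\le n}$, $x\in\cX$, has a net of at most $Cn^\nu$ vectors that approximates it within $\ell^1$-distance $1$.
\end{itemize}
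The first two are immediate. For the third, apply (c) with $r=1/(\kappa n)$ to the empirical measure of the $y_i$ and use the Cauchy--Schwarz inequality.
The only uniform statement we need about $\hat p$ is the following one, which is proved in Appendix~\ref{apx:proofs}.

\begin{proposition}[Uniform control at constant accuracy]\label{prp:crude}
Suppose that (K1)--(K3) hold, that $p$ is bounded, and that $N$ grows at least as a positive power of $n$. For each fixed $\eta>0$ there are $C,c>0$ such that
\[
\Pr\big(\|\hat p-\bar p\|_\infty>\eta\big)\le Ce^{-cN}.
\]
\end{proposition}

We also use the inequality of \citet{azu67}: if martingale differences satisfy $|\Delta_i|\le c_i$, then
$\Pr(|\sum_i\Delta_i|>t)\le2\exp(-t^2/(2\sum_ic_i^2))$ for all $t>0$.

\section{Exponential Concentration of the KL Divergence Estimator}\label{sec:main}

Let $Y_1,\dots,Y_m$ be an independent i.i.d.\ sample from a second density $q$, with $m$ even.
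Define $\hat q$, $\bar q$ and $M$ from it as we defined $\hat p$, $\bar p$ and $N$, and call the two bandwidths $h_p$ and $h_q$.
The Von Mises estimator of $D=\kl(p\|q)=\int p\log(p/q)$ evaluates the KDEs on the held-out halves:
\begin{equation}\label{eq:vm}
\hat D=\frac2n\sum_{i>n/2}\log\frac{\hat p(X_i)}{\hat q(X_i)}+1-\frac2m\sum_{j>m/2}\frac{\hat p(Y_j)}{\hat q(Y_j)}.
\end{equation}
If this expression is undefined, we count the error $|\hat D-D|$ as infinite.

With fixed functions $u,v$ in place of $\hat p,\hat q$, both bounded away from $0$ and $\infty$, the mean of \eqref{eq:vm} is
\[
F(u,v)=1+\int\Big(p\log\frac uv-q\,\frac uv\Big).
\]
Put $\rho=uq/(vp)$. Since $\int p=1$ and $1-1/\rho\le\log\rho\le\rho-1$,
\begin{equation}\label{eq:gap}
0\le D-F(u,v)=\int p\,(\rho-1-\log\rho)\le\int p\,\frac{(\rho-1)^2}{\rho}
=\int\frac{\big((u-p)q-(v-q)p\big)^2}{uvq}.
\end{equation}
This line replaces the Von Mises expansion.

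Write $\Sigma(\beta,L)$ for the H\"older class of functions whose derivatives of orders $0,\dots,\ell=\lceil\beta\rceil-1$ are bounded by $L$, with those of order $\ell$ being $(\beta-\ell)$-H\"older with constant $L$.

\begin{assumption}[Densities]\label{ass:density}
We have $p\in\Sigma(\beta_p,L)$ and $q\in\Sigma(\beta_q,L)$, and both densities are bounded below on $\cX$ by a positive constant.
\end{assumption}

\begin{assumption}[Bias]\label{ass:bias}
For small bandwidths, $\bar p$ and $\bar q$ are bounded below on $\cX$ by a positive constant, $\|\bar p-p\|_2\le Ch_p^{\beta_p}$, and $\|\bar q-q\|_2\le Ch_q^{\beta_q}$.
\end{assumption}

\begin{remark}\label{rem:bias}
Assumptions~\ref{ass:kernel} and~\ref{ass:density} are the hypotheses of \citet{jak25}.
They do not list Assumption~\ref{ass:bias}, but their sup-norm proposition relies on the usual bias bound $\|\bar p-p\|_\infty=O(h_p^{\beta_p})$, which implies it.
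The assumption is a convention about the boundary of $\cX$.
On the torus it follows from the other two (Appendix~\ref{apx:torus}).
For an uncorrected kernel on an interval it can fail, and then so can their inequality (Appendix~\ref{apx:counter}).
Any proof therefore needs a condition of this kind.
\end{remark}

\begin{theorem}[Exponential concentration of $\hat D$]\label{thm:main}
Let Assumptions~\ref{ass:kernel}--\ref{ass:bias} hold, with $\beta=\max\{\beta_p,\beta_q\}$.
Take $h_p=\Theta(n^{-1/(2\beta_p+d)})$ and $h_q=\Theta(m^{-1/(2\beta_q+d)})$, so that
$N=\Theta(n^{2\beta_p/(2\beta_p+d)})$ and $M=\Theta(m^{2\beta_q/(2\beta_q+d)})$.
There are positive constants $C_*,C,c,n_0$ such that, for all $n,m>n_0$ and $t>0$,
\begin{equation}\label{eq:strong}
\Pr\Big(|\hat D-D|>t+\frac{C_*}{N}+\frac{C_*}{M}\Big)\le2e^{-c\min\{n,m\}t^2}+Ce^{-cN}+Ce^{-cM}.
\end{equation}
Consequently, for every $0<\epsilon\le1$,
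\begin{equation}\label{eq:jak}
\begin{aligned}
\Pr\big(|\hat D-D|>\epsilon\big)\le{}&C\exp\big(-cn^{1/2}\epsilon\big)+C\exp\big(-cm^{1/2}\epsilon\big)\\
&+C\exp\Big(-cn^{\frac{2\beta_p}{2\beta_p+d}}\epsilon\Big)+C\exp\Big(-cm^{\frac{2\beta_q}{2\beta_q+d}}\epsilon\Big).
\end{aligned}
\end{equation}
\end{theorem}

Appendix~\ref{apx:proofs} contains the proof.

\begin{remark}
Inequality~\eqref{eq:jak} is the theorem of \citet[Section~3]{jak25}. They further require $\epsilon$ to be at least $n^{-1/2}$ and $n^{-2\beta_p/(2\beta_p+d)}\log n$, and likewise for $m$. We do not need these restrictions.
\end{remark}

\begin{remark}
When $n=m$, the covering condition (c) can be dropped.
The proof needs the KDEs to be accurate only at the held-out points.
For a single point the argument for Proposition~\ref{prp:crude} uses no net, and the factor $n$ from a union bound is absorbed by $e^{-cN}+e^{-cM}$.
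\end{remark}

\subsection{Closeness Testing}

From now on $\beta_p=\beta_q=\beta$. Set $\gamma=(2\beta+d)/(2\beta)$ and $\tau=\max\{2,\gamma\}$.
To decide between $H_0:p=q$ and $H_1:D>\epsilon$, the test of \citet{jak25} returns $H_1$ when $\hat D>\epsilon/2$ and $H_0$ otherwise.
It is correct whenever $|\hat D-D|\le\epsilon/2$, so taking $t=\epsilon/4$ in \eqref{eq:strong} gives the following.

\begin{corollary}[Sample complexity of the test]\label{cor:test}
In the setting of Theorem~\ref{thm:main}, let $\epsilon>0$ and $0<\delta\le1/2$. The test errs with probability at most $\delta$ provided that
\[
n,m\ge C\Big[\frac1{\epsilon^2}\log\frac1\delta+\Big(\frac1\epsilon+\log\frac1\delta\Big)^{\gamma}\Big].
\]
For bounded $\epsilon$, the right side is $O\big((\epsilon^{-1}\log(1/\delta))^\tau\big)$, which is the bound of \citet{jak25}.
\end{corollary}

\section{Identifying the Causal Structure}\label{sec:causal}

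Suppose the true structure is one of $A\to B$, $B\to A$ and $A\gets U\to B$, and that
\[
\kl\big(P(A,B)\,\|\,P(A)P(B)\big)>\epsilon.
\]
Write $P_a(B)$ for the law of $B$ under $do(A=a)$. It equals $P(B\mid A=a)$ if $A\to B$, and $P(B)$ otherwise.
Assume that the observational and interventional densities of each variable satisfy the hypotheses of Theorem~\ref{thm:main} with common constants.
Then $g(a)=\kl(P_a(B)\|P(B))$ is bounded by a constant $G$.

We use the procedure of \citet{jak25}, with the scales reindexed and the constants fixed.
For each $j\ge1$ with $\epsilon_j=2^{j-2}\epsilon<G$, draw $l_j=3j^22^j$ values $a$ from $P(A)$.
For each value, test $P_a(B)$ against $P(B)$ on fresh samples, with accuracy $\epsilon_j$ and error probability $\delta_j=2^{-j}/(20l_j)$.
Report $A\to B$ exactly when some test returns $H_1$.

\begin{theorem}\label{thm:causal}
This procedure decides whether $A\to B$ correctly with probability at least $0.9$, using $O(\epsilon^{-\tau})$ observational and interventional samples.
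\end{theorem}

\begin{proof}
Since $\log(1/\delta_j)=O(j)$ and $\tau\ge2$, Corollary~\ref{cor:test} bounds the number of samples by
$C\sum_jj^22^j\,(j2^{-j}/\epsilon)^\tau=O(\epsilon^{-\tau})$.
If the edge is absent, every tested pair is equal, and the error probability is at most $\sum_jl_j\delta_j\le1/20$.
If it is present, then $\E g(A)$ is the mutual information of $A$ and $B$, so
\[
\epsilon<\int_0^\infty\Pr(g(A)>s)\,ds\le\frac\epsilon2+\sum_{j\ge1}\epsilon_j\Pr(g(A)>\epsilon_j).
\]
Hence $\sum_j2^j\Pr(g(A)>\epsilon_j)>2>\sum_jj^{-2}$, and some $j$ has $\Pr(g(A)>\epsilon_j)>3/l_j$.
This $j$ has $\epsilon_j<G$. Its $l_j$ draws all miss $\{g>\epsilon_j\}$ with probability at most $e^{-3}<1/20$, and the test at the first hit errs with probability at most $1/20$.
\end{proof}

Running the procedure in both directions identifies the structure with probability at least $0.8$.
Observational data can also be avoided, as in \citet{jak25}: draw independent $a,a'$ from the law of $A$ under a fixed intervention on $B$, and test $P_a(B)$ against $P_{a'}(B)$.
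If $A\to B$, that law is $P(A)$, and convexity of $\kl$ in its second argument shows that the mean divergence still exceeds $\epsilon$. The same proof then applies.

\section{Conclusion}

Concentration of the Von Mises estimator of KL divergence follows from an exact formula for its conditional mean, one martingale, and uniform control of the KDEs at constant accuracy.
The sharp sup-norm theory of KDEs is not needed, either for this inequality or for the testing and causal guarantees built on it.

\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2023)]{ach23}
J.~Acharya, S.~Bhadane, A.~Bhattacharyya, S.~Kandasamy, and Z.~Sun.
Sample complexity of distinguishing cause from effect. In \emph{AISTATS}, 2023.

\bibitem[Azuma(1967)]{azu67}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Gin\'e and Guillou(2002)]{gg02}
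E.~Gin\'e and A.~Guillou. Rates of strong uniform consistency for multivariate kernel density estimators.
\emph{Annales de l'Institut Henri Poincar\'e (B)}, 38:907--921, 2002.

\bibitem[Goldreich(2014)]{gol14}
O.~Goldreich. On multiple input problems in property testing. In \emph{APPROX/RANDOM}, 2014.

\bibitem[Holzmann and Meister(2026)]{hm26}
H.~Holzmann and A.~Meister. Local polynomial density ratio estimation. arXiv:2609.38412, 2026.

\bibitem[Jamshidi et~al.(2023)]{jgk23}
F.~Jamshidi, L.~Ganassali, and N.~Kiyavash.
On sample complexity of conditional independence testing with Von Mises estimator with application to causal discovery. arXiv:2310.13553, 2023.

\bibitem[Jamshidi et~al.(2025)]{jak25}
F.~Jamshidi, S.~Akbari, and N.~Kiyavash.
Sample complexity of nonparametric closeness testing for continuous distributions and its application to causal discovery with hidden confounding. arXiv:2503.07475, 2025.

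\bibitem[Kandasamy et~al.(2015)]{kan15}
K.~Kandasamy, A.~Krishnamurthy, B.~P\'oczos, L.~Wasserman, and J.~M. Robins.
Nonparametric von Mises estimators for entropies, divergences and mutual informations. In \emph{NIPS}, 2015. See also arXiv:1411.4342.

\bibitem[Levin(1985)]{lev85}
L.~A. Levin. One-way functions and pseudorandom generators. In \emph{STOC}, 1985.

\bibitem[Liang et~al.(2015)]{lrs15}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Liu et~al.(2012)]{liu12}
H.~Liu, J.~Lafferty, and L.~Wasserman. Exponential concentration for mutual information estimation with application to forests. In \emph{NIPS}, 2012.

\bibitem[Nguyen et~al.(2010)]{nwj10}
X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization.
\emph{IEEE Transactions on Information Theory}, 56:5847--5861, 2010.

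\bibitem[Pollard(1984)]{pol84}
D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Portier(2026)]{por26}
F.~Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

\bibitem[Rinaldo and Wasserman(2010)]{rw10}
A.~Rinaldo and L.~Wasserman. Generalized density clustering. \emph{Annals of Statistics}, 38:2678--2722, 2010.

\bibitem[Singh and P\'oczos(2014)]{sp14}
S.~Singh and B.~P\'oczos. Exponential concentration of a density functional estimator. In \emph{NIPS}, 2014.

\bibitem[Talagrand(1996)]{tal96}
M.~Talagrand. New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126:505--563, 1996.

\bibitem[Vapnik and Chervonenkis(1971)]{vc71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

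\end{thebibliography}

\appendix

\section{Proofs}\label{apx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the assumptions and (K2), there is a constant $0<\theta\le1/2$ such that $p,q,\bar p,\bar q$ take values in $[2\theta,1/(2\theta)]$.
Let $\tilde p,\tilde q$ be $\hat p,\hat q$ clipped to $I=[\theta,1/\theta]$, and let $\tilde D$ be the estimator \eqref{eq:vm} computed from them.
Given the training halves, $\tilde D$ has mean $F(\tilde p,\tilde q)$.

\medskip\noindent\emph{Mean.}
By (K1), (K2) and Assumption~\ref{ass:bias},
\[
\E\|\hat p-p\|_2^2\le\|\bar p-p\|_2^2+\frac{n}{2N^2}\,\E\int f_x(X_1)^2\,dx\le Ch_p^{2\beta_p}+\frac CN\le\frac CN,
\]
and likewise for $q$. Clipping only moves $\hat p$ toward $p$ and $\hat q$ toward $q$. Hence \eqref{eq:gap} gives
\begin{equation}\label{eq:mean}
0\le D-\E\tilde D\le C\,\E\big(\|\tilde p-p\|_2^2+\|\tilde q-q\|_2^2\big)\le\frac{C_*}N+\frac{C_*}M.
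\end{equation}

\noindent\emph{Fluctuation.}
Consider the Doob martingale of $\tilde D$ that reveals the training points first and the held-out points afterwards.
By (K2), replacing one training point $X_i$ changes $\hat p$, and hence $\tilde p$, by at most $Ch_p^d/N\le C/n$ in $L^1$.
The integrand of $F$ is Lipschitz in $(u,v)\in I^2$, so $F(\tilde p,\tilde q)$ changes by at most $C/n$.
By independence, the increment at this point is at most $C/n$ in absolute value.
The increment at a held-out point $X_i$ is its own centered summand in $\tilde D$, which is also at most $C/n$.
In the same way, the increment at each $Y_j$ is at most $C/m$. Azuma's inequality yields
\begin{equation}\label{eq:fluct}
\Pr\big(|\tilde D-\E\tilde D|>t\big)\le2e^{-c\min\{n,m\}t^2}.
\end{equation}

\noindent\emph{Removing the clipping.}
Apply Proposition~\ref{prp:crude} with $\eta=\theta$ to both KDEs.
Outside an event of probability $Ce^{-cN}+Ce^{-cM}$, they take values in $I$ almost everywhere.
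In that case $\hat D=\tilde D$ almost surely, because the held-out points are independent of the KDEs and have densities.
Together with \eqref{eq:mean} and \eqref{eq:fluct}, this proves \eqref{eq:strong}.

To obtain \eqref{eq:jak} when $\epsilon\min\{N,M\}\ge4C_*$, take $t=\epsilon/2$ in \eqref{eq:strong}.
Then use $s^2\ge s-1$ with $s=\epsilon\min\{n,m\}^{1/2}$ in the first term, and $\epsilon\le1$ in the other two.
When $\epsilon\min\{N,M\}<4C_*$, the right side of \eqref{eq:jak} exceeds $1$ for a large enough $C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:crude}]
The positive and negative parts of $f_x/\kappa$ inherit (K1)--(K3).
Treating them separately, with $\eta/(2\kappa)$ in place of $\eta$, we may assume that $f_x$ and the entries of the net vectors lie in $[0,1]$.
By (K2), $0\le\bar p\le C_0$ for a constant $C_0$.

Fix $|\lambda|\le1/2$. Let $\hat p'$ be computed from an independent copy $(X_i')$ of the training sample, and let $\sigma_i$ be independent uniform signs.
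Apply Jensen's inequality to $\bar p=\E\hat p'$, and then swap $X_i$ with $X_i'$ whenever $\sigma_i=-1$, which preserves the joint law:
\begin{align*}
\E\sup_xe^{N[\lambda(\hat p-\bar p)-\lambda^2(\hat p+\bar p)](x)}
&\le\E\sup_xe^{N[\lambda(\hat p-\hat p')-\lambda^2(\hat p+\hat p')](x)}\\
&=\E\sup_x\exp\sum_{i\le n/2}\big[\sigma_i\lambda(a_i-b_i)-\lambda^2(a_i+b_i)\big],
\end{align*}
where $a_i=f_x(X_i)$ and $b_i=f_x(X_i')$.
Condition on the $n$ points $X_i,X_i'$.
Moving $(a,b)$ to the nearest vector of the net in (K3) changes the exponent by at most $|\lambda|+\lambda^2\le1$.
For each fixed vector $(a,b)$ of the net, the average of the exponential over the signs is
\[
\prod_i\cosh\big(\lambda(a_i-b_i)\big)\,e^{-\lambda^2(a_i+b_i)}\le1,
\]
since $\cosh s\le e^{s^2}$ and $(a_i-b_i)^2\le a_i+b_i$.
Summing over the net bounds the expectation above by $Cn^\nu$.

Now let $\lambda>0$, and use Markov's inequality for both $\lambda$ and $-\lambda$.
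Outside an event of probability $Cn^\nu e^{-\lambda^2N}$, we have almost everywhere
\[
|\hat p-\bar p|\le\lambda(\hat p+\bar p+1)\le\tfrac12|\hat p-\bar p|+\lambda(2C_0+1).
\]
The constant $\lambda=\min\{1/2,\eta/(4C_0+2)\}$ gives $\|\hat p-\bar p\|_\infty\le\eta$.
Finally $n^\nu e^{-\lambda^2N}\le Ce^{-cN}$, because $N$ grows at least as a power of $n$.
\end{proof}

\section{Kernel Density Estimation at the Boundary}\label{apx:boundary}

This appendix justifies the two claims in Remark~\ref{rem:bias}.

\subsection{Periodic Densities}\label{apx:torus}

Let $\cX=[0,1]^d$ be regarded as a torus.
Thus the periodic extensions of $p$ and $q$ are H\"older on $\dR^d$, and $y-x$ in the definition of $f_x(y)$ is reduced modulo $1$ to $[-\frac12,\frac12)^d$.
We check that Theorem~\ref{thm:main} then holds under Assumptions~\ref{ass:kernel} and~\ref{ass:density} alone.

Properties (K1) and (K2) are unchanged.
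For (K3), the reduced differences are $y_i+z_i-x$ with $z_i\in\{-1,0,1\}^d$.
As $x$ varies, the list $(z_i)_{i\le n}$ takes at most $(2n+1)^d$ values, since it changes at no more than $2n$ thresholds in each coordinate.
Applying the original (K3) to the points $y_i+z_i$ for each list gives (K3) with $\nu+d$ in place of $\nu$.

For the bias, $\bar p(x)$ is the integral of $K(u)p(x+hu)$ over $hu\in[-\frac12,\frac12)^d$.
Extending the integral to $\dR^d$ changes it by at most $L(2h)^{\beta_p}\int\|u\|^{\beta_p}|K(u)|\,du$.
The Taylor polynomial of $p$ at $x$ approximates $p(x+hu)$ within $C\|hu\|^{\beta_p}$, and its integral against $K$ is $p(x)$ by Assumption~\ref{ass:kernel}(b).
So $\|\bar p-p\|_\infty\le Ch^{\beta_p}$. The same holds for $q$, and Assumption~\ref{ass:bias} follows.

\subsection{An Uncorrected Kernel on an Interval}\label{apx:counter}

Take $\cX=[0,1]$, $p=q=1$, $K=\frac12\mathbf 1_{[-1,1]}$, $\beta_p=\beta_q=1$ and $n=m$, with $h_p=h=n^{-1/3}$ and $h_q=2h$.
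Assumptions~\ref{ass:kernel} and~\ref{ass:density} hold, and $D=0$.
Both $\bar p$ and $\bar q$ take values in $[\frac12,1]$. On $[h,3h/2]$ we have $\bar p=1$ and $\bar q(x)=(x+2h)/(4h)\le7/8$.

Proposition~\ref{prp:crude} does not use Assumption~\ref{ass:bias}.
So, with probability tending to one, both KDEs are within $0.01$ of their means, and then $\rho=\hat p/\hat q\ge1.1$ almost everywhere on $[h,3h/2]$.
On this event the identity in \eqref{eq:gap} shows that the conditional mean of $\hat D$ is at most $-\frac h2(0.1-\log1.1)=-cn^{-1/3}$.
Its conditional variance is $O(1/n)$.
By Chebyshev's inequality, $\Pr(|\hat D-D|>n^{-2/5})\to1$.
The value $\epsilon=n^{-2/5}$ lies in the range allowed by \citet{jak25} for large $n$, yet the right side of \eqref{eq:jak} tends to $0$ there.

\end{document}
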